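\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{mypro}{Proposition}
\newtheorem{myDef}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\tA}{\bm{\mathcal{A}}}
\newcommand{\tB}{\bm{\mathcal{B}}}
\newcommand{\tE}{\bm{\mathcal{E}}}
\newcommand{\tM}{\bm{\mathcal{M}}}
\newcommand{\tP}{\bm{\mathcal{P}}}
\newcommand{\tR}{\bm{\mathcal{R}}}
\newcommand{\tX}{\bm{\mathcal{X}}}
\newcommand{\tY}{\bm{\mathcal{Y}}}
\newcommand{\Oc}{{\Omega^c}}

\begin{document}

\title{A Short Convergence Proof for Low-Rank Tensor Completion via Sparsity-Inducing Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, So and Zoubir complete low-tubal-rank tensors by combining nonconvex regularizers with the alternating direction method of multipliers. Their convergence theorem asserts that the iterates are bounded, that the increments and the constraint residual vanish, and that every limit point satisfies the Karush-Kuhn-Tucker (KKT) conditions. We derive the first two assertions from one bound and two exact identities, without estimating the augmented Lagrangian. The same lines show that the whole primal sequence converges geometrically to a feasible point. The third assertion is false as stated. We prove two of the three KKT conditions, one in a limiting form because the objective changes with the iteration, and we characterize when the remaining one holds. Two explicit examples show that it can fail.
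\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ow}-rank tensor completion (LRTC) is the task of filling in a multiway array from some of its entries, on the premise that its rank is small. For the tubal rank, which comes from the tensor singular value decomposition (t-SVD)~\cite{Kilmer}, the usual convex surrogate is the tensor nuclear norm (TNN)~\cite{LuTNN}. Its proximity operator lowers all large singular values by the same amount, and this biases the estimate.

Wang \emph{et al.}~\cite{WSZ} reduce the bias with regularizers obtained from loss functions by half-quadratic optimization~\cite{Geman}; an earlier construction of this kind is due to Chartrand~\cite{Chartrand}. They derive a generalized tensor singular value thresholding (GTSVT) operator and use it in the alternating direction method of multipliers (ADMM), with a geometrically growing penalty parameter. Their main result~\cite[Theorem 2]{WSZ} has three parts. For any bounded initialization, (i) the iterates are bounded, (ii) the primal increments and the constraint residual tend to zero, and (iii) each limit point satisfies the Karush-Kuhn-Tucker (KKT) conditions.

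The customary route to such statements is that of Gu \emph{et al.}~\cite{Gu}, to which Wang and So~\cite{WS} refer for the matrix version of (i) and (ii). One bounds the multipliers, then the augmented Lagrangian, then the iterates, and finally the increments. This is awkward here, since the regularizer changes at each iteration and need not be coercive. We keep only the first step and read the rest off the update formulas.

Part (iii) cannot be proved as stated, because it is false. This paper contributes the following:
\begin{itemize}
\item[(i)] Parts (i) and (ii) are proved in a few lines and in a stronger form: the primal sequence converges at a geometric rate.
\item[(ii)] The GTSVT formula~\cite[Theorem 1]{WSZ}, including uniqueness, is obtained by averaging a scalar inequality. No trace inequality or matrix thresholding theorem is used.
\item[(iii)] For part (iii), we prove feasibility and the limiting subgradient condition, and give a necessary and sufficient condition for the last KKT equation.
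\item[(iv)] We disprove the unconditional claim, and show that an inner loop restores the last equation.
\end{itemize}

Section~\ref{sec:pre} fixes notation and discusses earlier arguments. Section~\ref{sec:reg} describes the regularizers. The two theorems are in Section~\ref{sec:alg} and the counterexamples in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes. The proofs are in the appendices and assume no result of~\cite{WSZ}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Bold calligraphic letters denote tensors in $\mathbb{R}^{n_1\times n_2\times n_3}$, with the entrywise inner product and the Frobenius norm. We put $m=\min\{n_1,n_2\}$. For an index set $\Omega$ with complement $\Oc$, the tensor $\tA_\Omega$ agrees with $\tA$ on $\Omega$ and is zero elsewhere.

Apply the discrete Fourier transform (DFT) to each tube $\tA(i,j,:)$. The frontal slices of the result are written $\bar{\bm A}^{(1)},\dots,\bar{\bm A}^{(n_3)}$, and $\bar{\bm A}$ is the block diagonal matrix they form. The singular values of $\bar{\bm A}^{(k)}$ are $\sigma_{ik}(\tA)$, $1\le i\le m$. By Parseval's identity,
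\begin{equation}\label{parseval}
\|\tA\|_F^2=\frac{1}{n_3}\|\bar{\bm A}\|_F^2=\frac1{n_3}\sum_{k=1}^{n_3}\sum_{i=1}^m\sigma_{ik}(\tA)^2 .
\end{equation}

\subsection{Preliminary Definitions}
\begin{myDef}[Function of a tensor]
For odd $f:\mathbb{R}\to\mathbb{R}$, the tensor $f[\tA]$ is obtained by replacing each slice $\bar{\bm A}^{(k)}$, with SVD $\bm U\bm S\bm V^H$, by $\bm Uf(\bm S)\bm V^H$, and inverting the DFT.
\end{myDef}
Since $f(0)=0$, the choice of SVD does not matter. Conjugate slices are sent to conjugate slices, so $f[\tA]$ is real.

\begin{myDef}[Subgradient]
We write $\tP\in\partial F(\tM)$ if, as $\tY\to\tM$,
\begin{equation*}
F(\tY)\ge F(\tM)+\langle\tP,\tY-\tM\rangle-o(\|\tY-\tM\|_F).
\end{equation*}
\end{myDef}
This is the Fr\'echet subdifferential. The results also hold for the limiting and Clarke subdifferentials, which contain it and agree with it for convex or continuously differentiable functions.

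\subsection{Related Works}
\subsubsection{ADMM with a Growing Penalty}
Bounding the multiplier through the thresholding step is an idea of Lin \emph{et al.}~\cite{Lin}, which Gu \emph{et al.}~\cite{Gu} use for nonconvex penalties. Summing geometrically small increments is the method of Chan \emph{et al.}~\cite{Chan} for plug-and-play ADMM; see also~\cite{Gavaskar}. Theirs is the closest argument to ours, but it assumes a data term with bounded gradient, which excludes the completion constraint. A recent analysis of tensor completion~\cite{BWang} also sums increments, under assumptions on the multipliers and residuals. We use both ideas. The simplification is that, once observed and missing entries are separated, each is governed by a single identity.

Lin \emph{et al.}~\cite[Theorem 3]{Lin} show that, for convex robust principal component analysis, ADMM may miss the optimum when the inverse penalties are summable. They remark that this does not extend to matrix completion, where the multipliers might be unbounded. For the iteration studied here the multipliers are bounded, and our first counterexample exhibits the failure they describe.

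\subsubsection{Singular Value Thresholding}
The matrix version of GTSVT is proved by Lu \emph{et al.}~\cite{LuGSVT} from von Neumann's trace inequality and the monotonicity of the scalar proximity operator. We use instead the classical Hermitian dilation and the doubly stochastic weights of Hoffman and Wielandt~\cite{HW}. Their rearrangement step is not needed.

\section{Sparsity-Inducing Regularizers}\label{sec:reg}
For each $\lambda>0$, let $\phi_\lambda$ be a loss function as in~\cite[Proposition 1]{WSZ}. That is, $\phi_\lambda$ is nonnegative, even and continuously differentiable, equals $x^2/2$ on $[-\lambda,\lambda]$, and is concave on $[\lambda,\infty)$. No relation between different values of $\lambda$ is required. Put
\begin{equation*}
\psi_\lambda=\phi_\lambda',\qquad T_\lambda(x)=x-\psi_\lambda(x).
\end{equation*}
The scalar and tensor regularizers are
\begin{align}
\varphi_\lambda(y)&=\frac1\lambda\max_x\Big\{\phi_\lambda(x)-\frac12(x-y)^2\Big\},\label{reg}\\
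F_\lambda(\tA)&=\frac1{n_3}\sum_{k=1}^{n_3}\sum_{i=1}^m\varphi_\lambda(\sigma_{ik}(\tA)).\nonumber
\end{align}
In~\cite{WSZ}, $T_\lambda$ and $F_\lambda$ are denoted by $P_{\varphi_{h,\lambda}}$ and $\|\cdot\|_{\varphi_{h,\lambda}}$. We need two scalar facts.

\begin{mypro}\label{pro:scalar}
For every such loss:
\begin{itemize}
\item[(i)] $0\le\psi_\lambda(x)\le\lambda$ for $x\ge0$.
\item[(ii)] $\varphi_\lambda$ is finite, even and nonnegative, $\varphi_\lambda(0)=0$, and
\begin{equation}\label{young}
\tfrac12(x-y)^2+\lambda\varphi_\lambda(y)\ge\phi_\lambda(x),
\end{equation}
with equality if and only if $y=T_\lambda(x)$.
\end{itemize}
\end{mypro}
The proof is in Appendix~\ref{app:scalar}.

The examples in~\cite{WSZ} are the hybrid ordinary-$\ell_p$ (HOP), ordinary-Welsch (HOW) and ordinary-Cauchy (HOC) losses. For $x>\lambda$, they have respectively
\begin{equation*}
\psi_\lambda(x)=\lambda^{2-p}x^{p-1},\quad
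xe^{(\lambda^2-x^2)/\sigma^2},\quad
\frac{(\gamma^2+\lambda^2)x}{\gamma^2+x^2},
\end{equation*}
where $0<p\le1$, $0<\sigma\le\sqrt2\lambda$ and $0<\gamma\le\lambda$. HOP with $p=1$ is the Huber loss, for which $\varphi_\lambda(y)=|y|$ and $F_\lambda$ is the TNN for every $\lambda$.

In~\cite{WSZ}, nonnegativity is implicit in the word ``loss''. It cannot be omitted; see the remark in Appendix~\ref{app:main}.

\section{Algorithm Analysis}\label{sec:alg}

\subsection{Generalized Tensor Singular Value Thresholding}
\begin{theorem}[GTSVT]\label{thm:prox}
For every tensor $\tR$ and every $\lambda>0$, the unique minimizer of
\begin{equation}\label{prox}
Q(\tY)=\lambda F_\lambda(\tY)+\tfrac12\|\tR-\tY\|_F^2
\end{equation}
is $\tY=T_\lambda[\tR]$.
\end{theorem}
The proof is in Appendix~\ref{app:prox}.

\subsection{Algorithm and KKT Conditions}
Let $\tX=\tX_\Omega$ be the observed tensor. The model of~\cite{WSZ} is
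\begin{equation}\label{model}
\min_{\tM,\tE}F_\lambda(\tM),\quad\text{s.t. }\tM+\tE=\tX,\ \ \tE_\Omega=\bm0,
\end{equation}
where $\lambda=1/\rho$ and $\rho$ is the penalty parameter. Fix $\rho_0>0$ and $\mu>1$, and set
\begin{equation*}
\rho_n=\mu^n\rho_0,\quad\lambda_n=\frac1{\rho_n},\quad
\Lambda=\sum_{n\ge0}\lambda_n=\frac{\mu}{(\mu-1)\rho_0}.
\end{equation*}
Run without its stopping test, \cite[Algorithm 3]{WSZ} reads
\begin{subequations}\label{admm}
\begin{align}
\tE_{n+1}&=(\lambda_n\tP_n-\tM_n)_\Oc,\label{upE}\\
\tR_n&=\tX-\tE_{n+1}+\lambda_n\tP_n,\label{upR}\\
\tM_{n+1}&=T_{\lambda_n}[\tR_n],\label{upM}\\
\tP_{n+1}&=\tP_n+\rho_n(\tX-\tM_{n+1}-\tE_{n+1}).\label{upP}
\end{align}
\end{subequations}
Its default setting is $\tM_0=\tX$, $\tP_0=\bm0$, $\rho_0=10^{-4}$ and $\mu=1.2$. The KKT conditions of (\ref{model}) are
\begin{align}
&\tM+\tE=\tX,\quad\tE_\Omega=\bm0,\tag{K1}\\
&\tP\in\partial F_\lambda(\tM),\tag{K2}\\
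&\tP_\Oc=\bm0.\tag{K3}
\end{align}

Because $\lambda_n\to0$, the statement of~\cite[Theorem 2]{WSZ} does not determine $\lambda$ in (K2). Its appendices are absent from the arXiv text on which we rely, so we consider both a fixed $\lambda$ and the following limiting form:
\begin{equation}
\begin{gathered}
(\tM,\tP)=\lim_{j\to\infty}(\tM^j,\tP^j)\ \text{ for some}\\
\tP^j\in\partial F_{\tau_j}(\tM^j)\ \text{ with }\tau_j\downarrow0 .
\end{gathered}\tag{K2$'$}
\end{equation}
For the Huber loss, (K2$'$) and (K2) coincide, since the subdifferential of the TNN has a closed graph.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:main}
For any losses as in Section~\ref{sec:reg} and any initialization, the sequence (\ref{admm}) has the following properties:
\begin{itemize}
\item[(i)] $\|\tP_n\|_F\le\sqrt m$ for $n\ge1$, and $(\tM_n,\tE_n)$ converges to a pair $(\tM_\star,\tE_\star)$ with error $O(\mu^{-n})$. In particular, all three sequences are bounded. Moreover,
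\begin{equation}\label{travel}
\|(\tM_\star-\tM_0)_\Oc\|_F\le\sqrt m\,\Lambda .
\end{equation}
\item[(ii)] The tensors $\tE_{n+1}-\tE_n$, $\tM_{n+1}-\tM_n$ and $\tX-\tM_{n+1}-\tE_{n+1}$ have norm $O(\mu^{-n})$.
\item[(iii)] Every limit point $(\tM_\star,\tE_\star,\tP_\star)$ satisfies {\rm(K1)} and {\rm(K2$'$)}. If $\tP_{n_j+1}\to\tP_\star$, then it satisfies {\rm(K3)} if and only if
\begin{equation}\label{dual}
\rho_{n_j}(\tM_{n_j+1}-\tM_{n_j})_\Oc\to\bm0 .
\end{equation}
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

Parts (i) and (ii) contain the corresponding parts of~\cite[Theorem 2]{WSZ}, and use nothing about the loss except $|\psi_\lambda|\le\lambda$. Part (iii) falls short of the claim in~\cite{WSZ} by the condition (\ref{dual}), which Section~\ref{sec:ex} shows is not automatic.

Two weaker readings of stationarity do hold without (\ref{dual}). The first uses the scaled augmented Lagrangian of~\cite{WSZ},
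\begin{equation*}
\lambda F_\lambda(\tM)+\lambda\langle\tP,\tX-\tM-\tE\rangle+\tfrac12\|\tX-\tM-\tE\|_F^2 .
\end{equation*}
At $\lambda=\lambda_n$ and $(\tM_{n+1},\tE_{n+1},\tP_n)$, it has the subgradient $\bm0$ in $\tM$ by Theorem~\ref{thm:prox}. Its gradients in $\tE_\Oc$ and $\tP$ are $-\lambda_n(\tP_{n+1})_\Oc$ and $\lambda_n(\tX-\tM_{n+1}-\tE_{n+1})$, which tend to zero by Theorem~\ref{thm:main}.

The second replaces $F_\lambda$ by its pointwise limit as $\lambda\to0$. For HOP with $p<1$, HOW and HOC, we have $\psi_\lambda(x)/\lambda\to0$ for each $x>0$. A maximizer in (\ref{reg}) satisfies $|x-y|=|\psi_\lambda(x)|\le\lambda$, so bounded convergence gives
\begin{equation*}
0\le\varphi_\lambda(y)\le\int_0^{|y|+\lambda}\frac{\psi_\lambda(x)}{\lambda}\,dx\to0 .
\end{equation*}
The limiting objective is therefore zero, and $(\tM_\star,\tE_\star)$, like any feasible pair, is a KKT point for it with multiplier $\bm0$.

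\section{Counterexamples}\label{sec:ex}

\subsection{A Limit That Admits No Multiplier}
By (\ref{travel}), the missing entries move a distance that is bounded independently of the data. For large data, they stop too early.

\begin{mypro}\label{pro:ex1}
Take any of the HOP, HOW and HOC losses. Let $\tX=(0,a,a)\in\mathbb{R}^{1\times1\times3}$, with only the first entry missing and $a>2\Lambda$. Start from $\tM_0=\tX$ and $\tP_0=\bm0$. Then there are no $\lambda>0$ and $\tP$ for which $(\tM_\star,\tE_\star,\tP)$ satisfies {\rm(K2)} and {\rm(K3)}.
\end{mypro}
The proof is in Appendix~\ref{app:ex}.

In the default setting $\Lambda=6\times10^4$, so $a=2\times10^5$ will do. For the Huber loss, the model is one fixed convex program, and its KKT conditions are unambiguous. Its unique solution is $(a,a,a)$, while the first entry of $\tM_\star$ is below $a/2$. The example needs data that are large compared with $1/\rho_0$, and does not contradict the experiments in~\cite{WSZ}.

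\subsection{A Multiplier That Violates (K3)}
For the nonconvex losses, one might hope to save the claim about $(\tM_\star,\tE_\star,\tP_\star)$ by reinterpreting (K2). The next example rules this out, because (K3) does not involve the objective.

\begin{mypro}\label{pro:ex2}
Take HOP, HOW with $\sigma=\sqrt2\lambda$, or HOC with $\gamma=\lambda$, and let $z$ be $6^{1/(2-p)}$, $\sqrt{1+2\ln6}$ or $\sqrt{11}$, respectively. Let $\mu=1.2$ and $\tX={\rm diag}(1,0)\in\mathbb{R}^{2\times2\times1}$, with only the $(1,1)$ entry observed. Start from $\tM_0={\rm diag}(1,z\lambda_0)$ and $\tP_0=\bm0$. Then the $(2,2)$ entry of $\tP_n$ is $z/6$ for all $n\ge1$. Hence every limit point violates {\rm(K3)}.
\end{mypro}
The proof is in Appendix~\ref{app:ex}.

This start is not the default one, but it is a bounded initialization, as allowed in~\cite[Theorem 2]{WSZ}. Here $\tM_\star=\tX$, and the failure lies in the multiplier.

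\subsection{Restoring the Missing Condition}
Condition (\ref{dual}) can be enforced by an inner loop, as in the exact augmented Lagrange multiplier method of~\cite{Lin}.

\begin{mypro}\label{pro:fix}
Let $\varepsilon_n>0$ tend to zero. At step $n$, keep $\tP_n$ and $\rho_n$ fixed and repeat (\ref{upE})--(\ref{upM}), with the latest $\tM$ in place of $\tM_n$, until one pass changes $\tM_\Oc$ by at most $\lambda_n\varepsilon_n$ in norm. Then apply (\ref{upP}). Each inner loop terminates, and every limit point satisfies {\rm(K1)}, {\rm(K2$'$)} and {\rm(K3)}.
\end{mypro}
The proof is in Appendix~\ref{app:fix}. We do not claim that the primal iterates of this variant are bounded.

\section{Conclusion}\label{sec:con}
The thresholding step moves each singular value by at most $\lambda_n$, and the $\lambda_n$ are summable. These two facts give boundedness, vanishing increments and geometric convergence to a feasible point for the algorithm of~\cite{WSZ}. They also limit how far the missing entries can move, so the limit need not be stationary. The KKT conditions, in their limiting form, hold exactly when the residual in (\ref{dual}) vanishes.

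\appendices

\section{Proof of Proposition~\ref{pro:scalar}}\label{app:scalar}
(i) The function $\psi_\lambda$ equals $x$ on $[0,\lambda]$ and is nonincreasing afterwards. If it took a negative value there, $\phi_\lambda$ would tend to $-\infty$.

(ii) The function $T_\lambda$ is odd and continuous, vanishes on $[0,\lambda]$, and increases strictly to infinity on $[\lambda,\infty)$. Thus it is nondecreasing and onto $\mathbb{R}$. The expression maximized in (\ref{reg}) has derivative $y-T_\lambda(x)$ in $x$, so its maximum is attained exactly where $T_\lambda(x)=y$. This is (\ref{young}) with its equality case. Taking $x=y=0$ gives $\varphi_\lambda(0)=0$, and taking $x=y$ gives $\varphi_\lambda\ge0$. Evenness is inherited from $\phi_\lambda$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:prox}}\label{app:prox}
To a tensor $\tA$, attach the Hermitian matrix
\begin{equation*}
H(\tA)=\begin{bmatrix}\bm0&\bar{\bm A}\\ \bar{\bm A}^H&\bm0\end{bmatrix}.
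\end{equation*}
Each singular triple $(s,\bm u,\bm v)$ of $\bar{\bm A}$ with $s>0$ gives the eigenvalues $\pm s$, with eigenvectors $(\bm u;\pm\bm v)/\sqrt2$. The other eigenvalues are zero. Since $T_\lambda$ is odd, and $\varphi_\lambda$ is even and vanishes at zero,
\begin{gather*}
\|H(\tA)\|_F^2=2n_3\|\tA\|_F^2,\quad
T_\lambda(H(\tA))=H(T_\lambda[\tA]),\\
{\rm trace}\,\varphi_\lambda(H(\tA))=2n_3F_\lambda(\tA),
\end{gather*}
where functions act on Hermitian matrices through their eigenvalues.

Let $\{\bm a_i\}$ and $\{\bm b_j\}$ be orthonormal eigenbases of $H(\tR)$ and $H(\tY)$, with eigenvalues $x_i$ and $y_j$. The weights $w_{ij}=|\bm a_i^H\bm b_j|^2$ have all row and column sums equal to one. For any real function $f$, the matrix $f(H(\tR))-H(\tY)$ has entries $(f(x_i)-y_j)\bm a_i^H\bm b_j$ in these two bases. Hence
\begin{equation}\label{hw}
\|f(H(\tR))-H(\tY)\|_F^2=\sum_{i,j}w_{ij}(f(x_i)-y_j)^2 .
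\end{equation}
Using (\ref{hw}) with $f(x)=x$, and then (\ref{young}), we get
\begin{align*}
2n_3Q(\tY)&=\sum_{i,j}w_{ij}\Big(\tfrac12(x_i-y_j)^2+\lambda\varphi_\lambda(y_j)\Big)\\
&\ge\sum_i\phi_\lambda(x_i).
\end{align*}
The last sum does not depend on $\tY$. Equality holds if and only if $y_j=T_\lambda(x_i)$ whenever $w_{ij}>0$. By (\ref{hw}) with $f=T_\lambda$, this is equivalent to $H(\tY)=H(T_\lambda[\tR])$, that is, to $\tY=T_\lambda[\tR]$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By (\ref{upR})--(\ref{upP}),
\begin{equation}\label{key}
\lambda_n\tP_{n+1}=\tR_n-\tM_{n+1}=\psi_{\lambda_n}[\tR_n].
\end{equation}
Proposition~\ref{pro:scalar}(i) and (\ref{parseval}) therefore give $\|\tP_{n+1}\|_F\le\sqrt m$.

By (\ref{upE}) and (\ref{upR}), $\tR_n=\tX+\lambda_n(\tP_n)_\Omega+(\tM_n)_\Oc$. Restricting the first equality of (\ref{key}) to $\Omega$ and to $\Oc$ yields
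\begin{align}
(\tM_{n+1})_\Omega&=\tX+\lambda_n(\tP_n-\tP_{n+1})_\Omega,\label{obs}\\
(\tM_{n+1})_\Oc&=(\tM_n)_\Oc-\lambda_n(\tP_{n+1})_\Oc.\label{mis}
\end{align}
As $\tP_n$ is bounded and $\lambda_n=\lambda_0\mu^{-n}$, it follows that $\tM_n=\tM_\star+O(\mu^{-n})$, where
\begin{equation*}
\tM_\star=\tX+(\tM_0)_\Oc-\sum_{n\ge0}\lambda_n(\tP_{n+1})_\Oc .
\end{equation*}
Then (\ref{upE}) gives $\tE_n=\tE_\star+O(\mu^{-n})$ with $\tE_\star=-(\tM_\star)_\Oc=\tX-\tM_\star$. This proves (i), (ii) and (K1).

By Theorem~\ref{thm:prox}, $\tM_{n+1}$ minimizes $F_{\lambda_n}(\tY)+\frac{\rho_n}2\|\tR_n-\tY\|_F^2$. Expanding the square about $\tM_{n+1}$ and using (\ref{key}), we have for all $\tY$
\begin{align*}
F_{\lambda_n}(\tY)\ge{}&F_{\lambda_n}(\tM_{n+1})+\langle\tP_{n+1},\tY-\tM_{n+1}\rangle\\
&-\tfrac{\rho_n}2\|\tY-\tM_{n+1}\|_F^2 .
\end{align*}
Thus
\begin{equation}\label{incl}
\tP_{n+1}\in\partial F_{\lambda_n}(\tM_{n+1}),
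\end{equation}
and every limit point satisfies (K2$'$). Finally, by (\ref{mis}), the sequence in (\ref{dual}) tends to $-(\tP_\star)_\Oc$. This proves (iii).\hfill$\blacksquare$

\emph{Remark:} Boundedness can fail if the loss is allowed to be negative. Take $\psi_\lambda(x)=2\lambda-x$ for $x>\lambda$, and the fully observed $1\times1\times1$ tensor $\tX=1$. If $\tP_n$ were bounded, then $\tR_n\to1$, and (\ref{key}) would give $\tP_{n+1}=2-\rho_n\tR_n\to-\infty$.

\section{Proofs of Propositions~\ref{pro:ex1} and~\ref{pro:ex2}}\label{app:ex}
\emph{Proposition~\ref{pro:ex1}:} Fix $\lambda>0$. For $y>0$, let $x(y)>\lambda$ be the solution of $T_\lambda(x)=y$, which is continuous and increasing in $y$. By Appendix~\ref{app:scalar}, it attains the maximum in
\begin{equation*}
G(y):=\lambda\varphi_\lambda(y)+\tfrac12y^2=\max_x\{xy-\tfrac12x^2+\phi_\lambda(x)\}.
\end{equation*}
Hence $x(y)(v-y)\le G(v)-G(y)\le x(v)(v-y)$ for $y,v>0$, so $G'(y)=x(y)$. It follows that $\lambda\varphi_\lambda'(y)=x(y)-y=\psi_\lambda(x(y))$. For the three losses, $\varphi_\lambda'$ is thus continuous, positive and nonincreasing on $(0,\infty)$.

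By (K1) and (\ref{travel}), $\tM_\star=(t_\star,a,a)$ with $|t_\star|\le\Lambda<a/2$. The DFT of $(t,a,a)$ is $(t+2a,t-a,t-a)$, and $2a+t>a-t>0$ for $|t|<a/2$. No Fourier coefficient vanishes, so $F_\lambda$ is continuously differentiable near $\tM_\star$. For $|t|<a/2$,
\begin{equation*}
\frac{d}{dt}F_\lambda(t,a,a)=\frac{\varphi_\lambda'(2a+t)-2\varphi_\lambda'(a-t)}{3}<0 .
\end{equation*}
So (K2) forces the first entry of $\tP$ to be negative, while (K3) requires it to be zero.\hfill$\blacksquare$

\emph{Proposition~\ref{pro:ex2}:} In each case $z>1$, and substitution gives $\psi_\lambda(z\lambda)=z\lambda/6$ for all $\lambda>0$. Since $T_\lambda$ is odd, $T_\lambda[\cdot]$ acts entrywise on diagonal matrices, so all iterates are diagonal. The $(2,2)$ entry $t_n$ of $\tM_n$ is unobserved, and therefore obeys $t_{n+1}=T_{\lambda_n}(t_n)$. If $t_n=z\lambda_n$, then $t_{n+1}=\frac56z\lambda_n=z\lambda_{n+1}$. Thus $t_n=z\lambda_n$ for all $n$. By (\ref{mis}), the $(2,2)$ entry of $\tP_{n+1}$ is $\rho_n(t_n-t_{n+1})=z/6$.\hfill$\blacksquare$

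\section{Proof of Proposition~\ref{pro:fix}}\label{app:fix}
Fix $n$, and put $\tB=\tX+\lambda_n(\tP_n)_\Omega$ and
\begin{equation*}
J(\tY)=\lambda_nF_{\lambda_n}(\tY)+\tfrac12\|\tB-\tY_\Omega\|_F^2\ge0 .
\end{equation*}
One pass sends $\tM$ to $\tM^+=T_{\lambda_n}[\tB+\tM_\Oc]$. Comparing $\tM^+$ with $\tM$ in Theorem~\ref{thm:prox} gives
\begin{equation*}
J(\tM^+)+\tfrac12\|(\tM^+-\tM)_\Oc\|_F^2\le J(\tM).
\end{equation*}
Each pass that fails the test lowers $J$ by at least $\lambda_n^2\varepsilon_n^2/2$, so the loop terminates.

Equations (\ref{key}), (\ref{mis}) and (\ref{incl}) hold for the last pass, with its input in place of $\tM_n$. The first bounds $\tP_n$, so $\tX-\tM_{n+1}-\tE_{n+1}=\lambda_n(\tP_{n+1}-\tP_n)\to\bm0$. Together with $(\tE_{n+1})_\Omega=\bm0$, this gives (K1). The second gives $\|(\tP_{n+1})_\Oc\|_F\le\varepsilon_n$, hence (K3). The third gives (K2$'$).\hfill$\blacksquare$

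\end{document}
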